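# A Short Proof of the Heitsch–Römisch Stability Theorem for Approximate Solutions of Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A multistage stochastic program is rarely solved for the input process with which it was formulated. Usually the process is estimated from data and then replaced by a scenario tree. This changes both the coefficients of the model and the information on which decisions may depend, and a stability theorem has to control both effects.

By an *input* we mean an $\mathbb R^d$-valued process $\xi=\{\xi_t\}_{t=1}^T$ on a probability space $(\Omega,\mathcal F,\mathbb P)$ whose first component $\xi_1$ is deterministic. We write $\mathcal F_t(\xi)$ for the $\sigma$-field generated by $\xi_1,\dots,\xi_t$ and consider the program

$$
\min\left\{\mathbb E\Big[\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\Big]\;\middle|\;
\begin{array}{l}
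x_t\in X_t,\ x_t \text{ is }\mathcal F_t(\xi)\text{-measurable},\ t=1,\dots,T,\\
A_{1,0}x_1=h_1(\xi_1),\\
A_{t,0}x_t+A_{t,1}x_{t-1}=h_t(\xi_t),\ t=2,\dots,T
\end{array}\right\}.\tag{1}
$$

Here $X_t\subseteq\mathbb R^{m_t}$ is a polyhedral cone, the maps $b_t:\mathbb R^d\to\mathbb R^{m_t}$ and $h_t:\mathbb R^d\to\mathbb R^{n_t}$ are affine, and the matrices are deterministic.

Heitsch et al. (2006) bounded the change in the optimal value by an $L_r$-distance of the inputs plus a distance of their filtrations. The main quantitative result of Heitsch and Römisch (2011, Theorem 7.4) is a bound of this type for the $\varepsilon$-approximate solution sets of (1), with a constant of order $1/\varepsilon$. Its principal assumptions are relatively complete recourse and level-boundedness, both in a neighborhood of $\xi$. Its proof combines (i) a recursive estimate for conditional expectations, taken from the proof in Heitsch et al. (2006); (ii) a bound for a truncated distance between feasible sets; (iii) an estimate of an epi-distance, in which three cases are distinguished; and (iv) the proof of Rockafellar and Wets (1998, Theorem 7.69), transferred to normed spaces.

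In this paper we prove that theorem directly (Theorem 3). Projecting onto the constraints one stage after another defines a single deterministic map $R$ between Euclidean spaces. It is Lipschitz continuous because it is a composition of Lipschitz maps. It leaves feasible decisions unchanged, and under relatively complete recourse it makes every nonanticipative process feasible. Hence a decision $x$ for $\xi$ and its replacement $\tilde x$ for a perturbed input $\tilde\xi$ are two values of the same map,

$$
x=R(x,h(\xi)),\qquad \tilde x=R(y,h(\tilde\xi)),
$$

where $y$ is any process close to $x$ that is nonanticipative for $\tilde\xi$. One Lipschitz inequality compares them, and one convex combination finishes the proof. No recursive estimate, measurable selection theorem or epi-distance is needed, and the three cases are treated together. The original hypotheses that solutions exist and that the first-stage feasible sets are bounded can be dropped.

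The individual tools are known. Repairing conditional expectations of a decision stage by stage is the idea of Heitsch et al. (2006). Dentcheva and Ruszczyński (2020, Theorems 4.2 and 4.4) use a related construction, based on measurable selections and recursive estimates, to obtain error bounds for a fixed filtration. Yan and Reiffers-Masson (2023) use Lipschitz continuous stagewise projections to analyze a heuristic policy. The Lipschitz continuity of the projection onto a moving polyhedron is proved in Yen (1995); we include the standard piecewise linear argument (cf. Robinson 1981). The final convex combination goes back to Robinson (1975) and was used for approximate solutions by Attouch and Wets (1993). Our contribution is to replace the stagewise analysis by the two identities displayed above.

Section 2 contains the complete proof of the stability theorem. In Section 3 we derive, in the same setting, the estimate for optimal values and the weak convergence of solutions stated in Heitsch and Römisch (2011, Theorems 7.2 and 7.5). Like their Theorem 7.4, our results do not cover random technology matrices.

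## 2 Stability of Approximate Solution Sets

We fix arbitrary norms $|\cdot|$ on the spaces of data and decisions and measure costs in the dual norms. For a process $z=\{z_t\}_{t=1}^T$ we set $\|z\|_p:=(\sum_t\mathbb E[|z_t|^p])^{1/p}$ if $p<\infty$, and $\|z\|_\infty:=\max_t\operatorname{ess\,sup}|z_t|$. Inputs are taken from $L_r$ and decisions from $L_{r'}$, where

$$
r':=\begin{cases}
\frac r{r-1}&\text{if only the costs are random and }1<r\le\infty,\\
r&\text{if only the right-hand sides are random and }1\le r<\infty,\\
2&\text{if both are random and }r=2.
\end{cases}\tag{2}
$$

These are the cases with $r'\in[1,\infty)$ in Heitsch and Römisch (2011, (7.2)). Let $q$ be the exponent conjugate to $r'$, and put $b(\xi):=\{b_t(\xi_t)\}_{t=1}^T$ and $h(\xi):=\{h_t(\xi_t)\}_{t=1}^T$. By (2), $b$ is constant unless $q=r$, and $h$ is constant unless $r'=r$. Hence there is a constant $c>0$ such that, for all inputs,

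$$
\|b(\xi)-b(\tilde\xi)\|_q\le c\|\xi-\tilde\xi\|_r,\qquad
\|h(\xi)-h(\tilde\xi)\|_{r'}\le c\|\xi-\tilde\xi\|_r.\tag{3}
$$

We denote the objective of (1) by $F(\xi,x)$ and the stagewise feasibility sets by

$$
\begin{aligned}
\mathcal X_1(\xi_1)&:=\{x_1\in X_1:A_{1,0}x_1=h_1(\xi_1)\},\\
\mathcal X_t(x_{t-1};\xi_t)&:=\{x_t\in X_t:A_{t,0}x_t=h_t(\xi_t)-A_{t,1}x_{t-1}\},\qquad t=2,\dots,T.
\end{aligned}
$$

Let $\mathcal X(\xi)$ consist of all $x\in L_{r'}$ whose components lie in these sets almost surely. Let $\mathcal N(\xi)$ consist of all $x\in L_{r'}$ that are *nonanticipative* for $\xi$, i.e., $x_t$ is $\mathcal F_t(\xi)$-measurable for each $t$. The optimal value $v(\xi)$ is the infimum of $F(\xi,\cdot)$ over the convex set $\mathcal X(\xi)\cap\mathcal N(\xi)$. For $\varepsilon\ge0$, the *$\varepsilon$-approximate solution set* is

$$
S_\varepsilon(\xi):=\{x\in\mathcal X(\xi)\cap\mathcal N(\xi):F(\xi,x)\le v(\xi)+\varepsilon\},
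$$

and $S(\xi):=S_0(\xi)$ is the solution set.

We now fix an input $\xi$ and a radius $\delta>0$, and let $U$ be the set of inputs $\tilde\xi$ with $\|\tilde\xi-\xi\|_r\le\delta$. Our assumptions are those of Heitsch and Römisch (2011).

**(A1)** $\xi\in L_r$.

**(A2)** Let $\tilde\xi\in U$ and $2\le t\le T$. If $x_1,\dots,x_{t-1}$ are nonanticipative for $\tilde\xi$ and satisfy the constraints of the first $t-1$ stages for $\tilde\xi$, then $\mathcal X_t(x_{t-1};\tilde\xi_t)$ is almost surely nonempty (*relatively complete recourse*).

**(A3)** The function $v$ is finite on $U$, and there are $\alpha,\rho>0$ such that $\|x\|_{r'}\le\rho$ whenever $x\in S_\alpha(\tilde\xi)$ and $\tilde\xi\in U$ (*level-boundedness*).

Filtrations are compared by

$$
D_{\mathrm f}^*(\xi,\tilde\xi):=\sup_{\|x\|_{r'}\le1}\sum_{t=2}^T\big\|\mathbb E[x_t|\mathcal F_t(\xi)]-\mathbb E[x_t|\mathcal F_t(\tilde\xi)]\big\|_{r'},
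$$

and sets of decisions by the Pompeiu–Hausdorff distance $d\!l_\infty$ in $L_{r'}$.

We begin with a fact from finite dimensions.

**Lemma 1** *Let $X\subseteq\mathbb R^k$ be a polyhedral cone and $W$ an $(l,k)$-matrix. There is a Lipschitz continuous map $\pi:\mathbb R^k\times\mathbb R^l\to\mathbb R^k$ such that $\pi(y,u)$ is the Euclidean projection of $y$ onto $\{z\in X:Wz=u\}$ whenever this set is nonempty.*

*Proof* Write the set as $\{z:Mz\le Nu\}$ with fixed matrices $M$ and $N$. For $u\in WX$, let $\pi(y,u)$ be the projection. By the Karush–Kuhn–Tucker conditions, $z=\pi(y,u)$ if and only if, for some set $I$ of rows,

$$
Mz\le Nu,\qquad M_Iz=N_Iu,\qquad y-z\in M_I^\top\mathbb R_+^I.
$$

The pairs $(y,u)$ for which this system has a solution $z$ form a polyhedron $C_I$. On $C_I$ the map $\pi$ is linear: the last two conditions give

$$
y-z=M_I^+M_I(y-z)=M_I^+(M_Iy-N_Iu),
$$

where $M_I^+$ is the pseudoinverse (and $z=y$ if $I=\emptyset$).

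The finitely many sets $C_I$ cover the convex set $\mathbb R^k\times WX$. Every segment in this set therefore splits into finitely many closed segments, each contained in some $C_I$. Hence $\pi$ is Lipschitz continuous there, with the largest norm of the linear pieces as a constant. We extend $\pi$ to all $u$ by first projecting $u$ onto the closed convex cone $WX$. □

Let $\pi_t$ be the map of Lemma 1 for $X_t$ and $A_{t,0}$. For vectors $y=(y_1,\dots,y_T)$ and $u=(u_1,\dots,u_T)$ with $y_t\in\mathbb R^{m_t}$ and $u_t\in\mathbb R^{n_t}$, we define $R(y,u):=(z_1,\dots,z_T)$ by

$$
z_1:=\pi_1(y_1,u_1),\qquad z_t:=\pi_t(y_t,\,u_t-A_{t,1}z_{t-1}),\quad t=2,\dots,T.\tag{4}
$$

The map $R$ depends on neither the input nor its filtration. We apply it to processes pointwise.

**Proposition 2** *Assume (A1)–(A3) in one of the cases (2). Then the following hold.*

*(a) There is a constant $K$ such that, for all $y,\tilde y,u,\tilde u$ in $L_{r'}$,*

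$$
\|R(y,u)-R(\tilde y,\tilde u)\|_{r'}\le K\big(\|y-\tilde y\|_{r'}+\|u-\tilde u\|_{r'}\big).
$$

*(b) $R(x,h(\tilde\xi))=x$ for every input $\tilde\xi$ and every $x\in\mathcal X(\tilde\xi)$.*

*(c) $R(y,h(\tilde\xi))\in\mathcal X(\tilde\xi)\cap\mathcal N(\tilde\xi)$ for every $\tilde\xi\in U$ and every $y\in\mathcal N(\tilde\xi)$.*

*Proof* (a) As a composition of Lipschitz continuous maps, $R$ is Lipschitz continuous. Take $L_{r'}$-norms in the pointwise inequality.

(b) At each stage in turn, (4) projects $x_t$ onto a set that contains $x_t$.

(c) Let $z:=R(y,h(\tilde\xi))$. Then $z_t$ is a Lipschitz function of $y_\tau$ and $h_\tau(\tilde\xi_\tau)$, $\tau\le t$, so $z\in\mathcal N(\tilde\xi)$. The set $\mathcal X_1(\tilde\xi_1)$ is nonempty because $v(\tilde\xi)<\infty$, and hence it contains $z_1$. If $z_1,\dots,z_{t-1}$ satisfy their constraints, then $\mathcal X_t(z_{t-1};\tilde\xi_t)$ is almost surely nonempty by (A2), and hence it contains $z_t$. □

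We can now prove the stability theorem.

**Theorem 3** *Assume (A1)–(A3) in one of the cases (2). Then there is a constant $\bar L>0$ such that*

$$
d\!l_\infty\big(S_\varepsilon(\xi),S_\varepsilon(\tilde\xi)\big)\le\frac{\bar L}{\varepsilon}\big(\|\xi-\tilde\xi\|_r+D_{\mathrm f}^*(\xi,\tilde\xi)\big)\tag{5}
$$

*for all $\tilde\xi\in U$ and all $\varepsilon\in(0,\alpha]$.*

*Proof* By (3), the costs have $L_q$-norm at most some $\beta<\infty$ on $U$. Set

$$
\Delta:=\|\xi-\tilde\xi\|_r+D_{\mathrm f}^*(\xi,\tilde\xi),\qquad L:=(1+\beta)K(\rho+c)+c\rho,\qquad \eta:=L\Delta.
$$

We shall use only properties shared by all inputs in $U$, so the roles of $\xi$ and $\tilde\xi$ may be exchanged.

Let $x\in S_\varepsilon(\xi)$ and $y_t:=\mathbb E[x_t|\mathcal F_t(\tilde\xi)]$. Since $x$ is nonanticipative for $\xi$, $y_1=x_1$ and $\|x\|_{r'}\le\rho$, we have

$$
\|y-x\|_{r'}\le\sum_{t=2}^T\|y_t-x_t\|_{r'}\le\rho\,D_{\mathrm f}^*(\xi,\tilde\xi).\tag{6}
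$$

By Proposition 2, $\tilde x:=R(y,h(\tilde\xi))$ is feasible for $\tilde\xi$, and (3) and (6) give

$$
\|\tilde x-x\|_{r'}=\|R(y,h(\tilde\xi))-R(x,h(\xi))\|_{r'}\le K(\rho+c)\Delta\le\eta.
$$

Hölder's inequality then yields

$$
F(\tilde\xi,\tilde x)-F(\xi,x)\le\|b(\tilde\xi)\|_q\|\tilde x-x\|_{r'}+\|b(\tilde\xi)-b(\xi)\|_q\|x\|_{r'}\le\eta.\tag{7}
$$

In particular, $v(\tilde\xi)\le v(\xi)+\varepsilon+\eta$. This holds for every $\varepsilon\in(0,\alpha]$, so $|v(\xi)-v(\tilde\xi)|\le\eta$ by symmetry. Returning to (7), we obtain $F(\tilde\xi,\tilde x)\le v(\tilde\xi)+\varepsilon+2\eta$.

To remove the excess $2\eta$, choose $z\in S_{\varepsilon/2}(\tilde\xi)$ and put

$$
w:=(1-\lambda)\tilde x+\lambda z,\qquad\lambda:=\frac{4\eta}{\varepsilon+4\eta}.
$$

Then $w$ is feasible for $\tilde\xi$, and $w\in S_\varepsilon(\tilde\xi)$ because $(1-\lambda)(\varepsilon+2\eta)+\lambda\varepsilon/2=\varepsilon$. Both $x$ and $z$ have norm at most $\rho$, so

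$$
\|w-x\|_{r'}\le(1-\lambda)\eta+2\rho\lambda\le\frac{(\alpha+8\rho)\,\eta}{\varepsilon}.
$$

Exchanging $\xi$ and $\tilde\xi$ gives (5) with $\bar L:=(\alpha+8\rho)L$. □

**Remark 1** Theorem 3 contains Theorem 7.4 of Heitsch and Römisch (2011), with $\bar\varepsilon=\alpha$. As in their proof, we have used one radius $\delta$ for all assumptions. Nothing is lost if (A2) or the finiteness of $v$ is known only up to a smaller radius $\delta_0$. Indeed, let $\delta_0<\|\xi-\tilde\xi\|_r\le\delta$ and $S(\tilde\xi)\neq\emptyset$, as their statement assumes. Then both sets in (5) are nonempty and lie in the ball of radius $\rho$. Their distance is at most $2\rho$, so (5) holds as soon as $\bar L\ge2\rho\alpha/\delta_0$.

**Remark 2** The filtration distance enters only through (6). Suppose that the decisions in (A3) are almost surely bounded by a common constant, which is condition (A3)′ of Heitsch and Römisch (2011). Then (6), with that constant in place of $\rho$, also holds for their variant (7.9) of $D_{\mathrm f}^*$, in which the supremum runs over processes bounded by 1. Hence (5) holds for this variant too, with $d\!l_\infty$ still taken in $L_{r'}$.

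## 3 Stability of Optimal Values and Solutions

The proof of Theorem 3 already shows that $|v(\xi)-v(\tilde\xi)|\le L\Delta$. For optimal values, Heitsch and Römisch (2011, Theorem 7.2), following Heitsch et al. (2006), use the weaker distance

$$
D_{\mathrm f}(\xi,\tilde\xi):=\sup_{\varepsilon\in(0,\alpha]}\ \inf_{\substack{x\in S_\varepsilon(\xi)\\ \tilde x\in S_\varepsilon(\tilde\xi)}}\ \sum_{t=2}^{T-1}\max\big\{\|x_t-\mathbb E[x_t|\mathcal F_t(\tilde\xi)]\|_{r'},\|\tilde x_t-\mathbb E[\tilde x_t|\mathcal F_t(\xi)]\|_{r'}\big\}.
$$

For $r'<\infty$, their estimate follows by using another fixed point of $R$ in the comparison.

**Corollary 4** *Under the assumptions of Theorem 3, there is a constant $L'>0$ such that, for all $\tilde\xi\in U$,*

$$
|v(\xi)-v(\tilde\xi)|\le L'\big(\|\xi-\tilde\xi\|_r+D_{\mathrm f}(\xi,\tilde\xi)\big).
$$

*Proof* Take $x$, $y$ and $\beta$ as in the proof of Theorem 3. Let $\bar x$ and $\bar\xi$ be the conditional expectations of $x$ and $\xi$ given $\mathcal F_T(\tilde\xi)$. The matrices are deterministic, $h$ is affine and each $X_t$ is closed and convex, so $\bar x\in\mathcal X(\bar\xi)$. Thus $\bar x=R(\bar x,h(\bar\xi))$.

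We have $\bar x_1=y_1$ and $\bar x_T=y_T$. Jensen's inequality gives $\|\bar x_t-y_t\|_{r'}\le\|x_t-y_t\|_{r'}$ and $\|\bar\xi-\tilde\xi\|_r\le\|\xi-\tilde\xi\|_r$. Moreover,

$$
F(\tilde\xi,\bar x)=F(\tilde\xi,x)\le v(\xi)+\varepsilon+c\rho\|\xi-\tilde\xi\|_r.
$$

Comparing the feasible decision $R(y,h(\tilde\xi))$ with $\bar x$ by Proposition 2(a), we find

$$
v(\tilde\xi)-v(\xi)\le\varepsilon+c(\rho+\beta K)\|\xi-\tilde\xi\|_r+\beta K\sum_{t=2}^{T-1}\|x_t-y_t\|_{r'}.
$$

The symmetric inequality holds for every $\tilde x\in S_\varepsilon(\tilde\xi)$. Take the infimum over the pairs $(x,\tilde x)$ and let $\varepsilon\to0$. □

Finally, the weak convergence of solutions (Heitsch and Römisch 2011, Theorem 7.5) follows directly from (5).

**Corollary 5** *Let the assumptions of Theorem 3 hold with $r'\in(1,\infty)$. Let $\xi^{(n)}$ be inputs with $\|\xi-\xi^{(n)}\|_r+D_{\mathrm f}^*(\xi,\xi^{(n)})\to0$, and let $x^{(n)}\in S(\xi^{(n)})$. Then some subsequence of $(x^{(n)})$ converges weakly in $L_{r'}$ to an element of $S(\xi)$. If $S(\xi)$ is a singleton, the whole sequence converges weakly to its element.*

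*Proof* By (A3), the sequence is bounded in the reflexive space $L_{r'}$, so each subsequence has a weakly convergent subsequence. For fixed $\varepsilon\in(0,\alpha]$, the distance from $x^{(n)}$ to $S_\varepsilon(\xi)$ tends to zero by (5). This set is closed and convex, hence weakly closed. Every weak limit of a subsequence therefore belongs to $\bigcap_{0<\varepsilon\le\alpha}S_\varepsilon(\xi)=S(\xi)$, which proves both assertions. □
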